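# Three Samples Are Necessary and Sufficient for Coevolutionary Algorithms to Retain Mixed Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Coevolutionary algorithms search for Nash equilibria in games whose actions are too numerous to list. Existing guarantees that they keep an equilibrium after finding it cover only strict equilibria, which many games lack, and mixed equilibria are not attracting under the classical two-population dynamics. We show that one selection operator, which inspects three individuals from each population and uses no archive, retains every regular Nash equilibrium of every two-player game for a time exponential in the population size. This covers all equilibria of almost all games, at a mutation rate that depends on the conditioning of the equilibrium but not on the number of actions. Two individuals per population are not enough. In zero-sum games with a unique equilibrium, a second three-sample operator also grows the equilibrium from arbitrarily small frequencies, which yields a regret bound without any runtime assumption. With larger samples, this global guarantee extends to a class of general-sum games and holds up to the optimal mutation strength.

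## 1 Introduction

A coevolutionary algorithm (CoEA) represents the two players of a game by two populations, which it updates by selection and mutation. It never stores a vector over all actions, so it can be applied when the action spaces are exponentially large. The price is that it can forget: a strategy that stops being selected disappears, however important it is to the solution.

Benford and Lehre [3] began the rigorous study of this issue. They call a CoEA stable if it keeps an equilibrium in its populations for exponentially long, and they find mutation rates at which existing CoEAs are stable at *strict* Nash equilibria. They leave open the treatment of other solution concepts. They also ask for algorithms that remain stable, on a general class of games, when the equilibrium makes up an arbitrarily small share of the populations.

The restriction to strict equilibria is serious. The cyclic structure that causes forgetting often leaves a game with only mixed equilibria, as in matching pennies. These are also harder to retain. A strict equilibrium is held in place by its payoff advantage, whereas all strategies used in a mixed equilibrium earn the same payoff. Favouring fitter individuals therefore gives no direct way to restore the correct proportions after mutation or sampling noise has disturbed them.

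We show that a small change to selection overcomes this difficulty in almost all games. Our contributions are as follows.

1. A single selection operator, sampling three individuals from each population, that retains every regular Nash equilibrium of every two-player game. It does not retain profiles that are far from satisfying the Nash conditions (Theorem 3.5).
2. A proof that three is optimal. Operators that compare only two individuals fail at mixed equilibria, whatever fixed number of opponents they use and even if they are tailored to the game (Theorem 3.6).
3. Stability at arbitrarily small shares, for mixed as well as strict equilibria. Three samples suffice in zero-sum games with a unique equilibrium (Theorem 3.7). A bounded sample suffices, up to the optimal mutation strength, whenever the equilibrium is unique in every subgame containing it (Theorem 3.8).
4. A regret bound for zero-sum games on bitstrings that needs no runtime assumption and only a population polynomial in the string length and the conditioning (Theorem 4.1).

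### 1.1 Related work

Our algorithmic model and notion of stability come from [3], which analyses Pairwise Dominance CoEA (PDCoEA) [16] and Tournament Selection CoEA (TSCoEA) [12]. Ficici, Melnik and Pollack [8] showed in infinite-population models that common selection methods can fail at polymorphic equilibria. One remedy is an external archive [9].

Evolutionarily stable strategies of asymmetric contests are pure [19], and the two-population replicator dynamics have no asymptotically stable interior equilibrium [14]. Follow-the-regularised-leader dynamics face a similar obstruction [21]. Hart and Mas-Colell [11] rule out general convergence for uncoupled dynamics, in which each player ignores the payoffs of the others. Toonsi and Shamma [20] show that uncoupled dynamics with auxiliary memory can be designed to stabilise a given isolated, completely mixed equilibrium, but that no single dynamic in their class works for all games. Our operator is memoryless and the same for all games. It is coupled, which is natural for a CoEA because the algorithm evaluates both payoffs.

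The closest positive results are those of Hofbauer and Schlag [13] and Laslier and Laslier [15]. The former show that in cyclic $2\times2$ games, observing at least two other individuals can keep play cycling close to the equilibrium. The latter prove that an urn reinforced by three-way comparisons converges to the optimal strategy of a tournament, which is a symmetric zero-sum game, whereas two-way comparisons may cycle. The mean growth rate and entropy calculation behind Theorem 3.7 are a two-population version of theirs. That theorem adds arbitrary zero-sum payoffs, mutation, and quantitative bounds for a fixed population that is replaced in every generation. Neither paper treats arbitrary general-sum games.

One term in our operators reduces the variance of the opponent's payoffs. This resembles the squared-gradient corrections of [2, 18]. The new ingredient of Theorem 3.5 is to combine it with a *cubic* payoff term. Theorem 3.8 adapts Clarkson's reweighting method [5] and uses the sparse equilibria of [17]. Last-iterate convergence in zero-sum games is also known for methods that store a weight for every action [1, 7].

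### 1.2 Notation

A *profile* $z=(\sigma,\tau)$ is a pair of probability distributions on finite sets $\mathcal X$ and $\mathcal Y$. We write $\|z-z'\|=\|\sigma-\sigma'\|_1+\|\tau-\tau'\|_1$, and inequalities between profiles are coordinatewise. Payoff functions are extended to profiles by taking expectations. A profile is an *$\varepsilon$-Nash equilibrium* if neither player can gain more than $\varepsilon$ by deviating. We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

## 2 Setting

A *game* consists of finite sets $\mathcal X,\mathcal Y$ and payoff functions $f_1,f_2:\mathcal X\times\mathcal Y\to[-\frac12,\frac12]$. It is *zero-sum* if $f_2=-f_1$. Throughout, $z^*=(\sigma^*,\tau^*)$ is a target profile with supports $A$ and $B$. We call the members of $A$ and $B$ the *support strategies* and put $s=|A|+|B|$. Let
$$\Delta_1(x)=f_1(z^*)-f_1(x,\tau^*),\qquad \Delta_2(y)=f_2(z^*)-f_2(\sigma^*,y).$$

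**Definition 2.1.** Let $\rho,\Delta,\theta\in(0,1]$. A Nash equilibrium $z^*$ is *$(\rho,\Delta,\theta)$-regular* if the following conditions hold, along with their analogues for the other player.

- **R1** $\sigma^*(x)\ge\rho$ for all $x\in A$.
- **R2** $\Delta_1(x)\ge\Delta$ for all $x\notin A$.
- **R3** For every distribution $\tau'$ on $B$, the standard deviation of $f_1(x,\tau')$ for $x\sim\sigma^*$ is at least $\theta\|\tau'-\tau^*\|_1$.

Such parameters exist whenever $z^*$ is isolated and quasi-strict, the latter meaning that every best response is a support strategy. Indeed, the standard deviation in **R3** is a seminorm of $\tau'-\tau^*$. If it vanished in a nonzero direction, small moves of $\tau^*$ in that direction would give further equilibria.

Definition 2.1 therefore covers strict equilibria (with $\rho=\theta=1$), all equilibria of Lebesgue-almost every game [10], and the equilibrium of any zero-sum game that has only one, since that equilibrium is quasi-strict [4]. Strategies outside the support enter the definition only through $\Delta$.

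**Definition 2.2.** An *$m$-sample selection operator* draws $m$ predators from a population $P\in\mathcal X^\lambda$ and $m$ prey from a population $Q\in\mathcal Y^\lambda$, independently and uniformly. It returns one of each, using a randomised rule that does not depend on $\lambda$. It is *pairwise* if it returns one of the first two predators, with probabilities that do not depend on the other sampled predators, and likewise for the prey.

All 2-sample operators, including that of PDCoEA, are pairwise. So is that of TSCoEA with tournament size two and any fixed number of opponents.

A pair of mutation operators has *staticity at least $q$* if every predator–prey pair is left unchanged with probability at least $q>0$. Our positive stability results assume nothing else about mutation. Standard bit mutation on $\{0,1\}^n$, which flips each bit independently with probability $\chi/n$, has staticity $(1-\chi/n)^{2n}$.

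**Algorithm 1** (one generation of the CoEA in [3]). Independently for each $j\in[\lambda]$:

1. Select a pair $(x,y)$ from $(P_t,Q_t)$.
2. Mutate $x$ and $y$ independently to obtain $P_{t+1}(j)$ and $Q_{t+1}(j)$.

Let $z_t=(\sigma_t,\tau_t)$ be the profile of frequencies in $(P_t,Q_t)$. We write $\Psi(z_t)$ for the pair of marginal distributions of the selected parents, and $\bar z_t$ for that of the offspring. For an $m$-sample operator, $\Psi$ is a polynomial map defined on all profiles.

## 3 Stability analysis

In [3], progress is measured by the proportion of predator–prey pairs that lie on the equilibrium. The following quantity extends this to mixed targets.

**Definition 3.1.** Let $D(z)=\mathrm{KL}(\sigma^*\|\sigma)+\mathrm{KL}(\tau^*\|\tau)$. The *share* of $z^*$ in $z$ is
$$\Phi(z)=e^{-D(z)}=\prod_{x\in A}\Big(\frac{\sigma(x)}{\sigma^*(x)}\Big)^{\sigma^*(x)}\prod_{y\in B}\Big(\frac{\tau(y)}{\tau^*(y)}\Big)^{\tau^*(y)}.$$

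The share is positive exactly when all support strategies are present, and equals $1$ exactly when $z=z^*$. For a pure target $(x^*,y^*)$ it is $\sigma(x^*)\tau(y^*)$.

**Definition 3.2.** Let $0<\gamma\le\gamma'<1$. A CoEA is *$(\gamma,\gamma')$-stable* at $z^*$ if there are constants $\delta>0$ and $t_0\ge1$ with the following property. For all sufficiently large $\lambda$ and all initial populations with $\Phi(z_0)\ge\gamma$, with probability at least $1-e^{-\delta\lambda}$,
$$\Phi(z_t)>\gamma\ \text{ for } 1\le t\le e^{\delta\lambda},\qquad \Phi(z_t)>\gamma'\ \text{ for } t_0\le t\le e^{\delta\lambda}.$$
It is *$\gamma$-stable* if it is $(\gamma,\gamma)$-stable.

For pure targets and large $\lambda$, $\gamma$-stability is the notion of [3]. We interpret the request in [3] for 0-stability as asking for one configuration that is $\gamma$-stable for all sufficiently small $\gamma>0$.

### 3.1 General tools

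Our first tool reduces stability to an inequality for $\Psi$. From now on, $L=\ln(1/\gamma)$ and $L'=\ln(1/\gamma')$. All proofs are in Appendix A.

**Lemma 3.3.** *Let mutation have staticity at least $q$, let $\xi\in(0,1]$, and consider the inequality*
$$D(\Psi(z))+\ln(1/q)\le\max\{D(z),L'\}-2\xi.\tag{1}$$

**A1** *If (1) holds whenever $D(z)\le L$, then the CoEA is $(\gamma,\gamma')$-stable. One may take $t_0=\lceil L/\xi\rceil$, $\delta=\xi^2\varphi/96$ and any $\lambda\ge(\ln s)/\delta$. Here $\varphi>0$ is a lower bound on the probability of each support strategy in profiles with $D\le L$.*

**A2** *Suppose that (1) holds and $\Psi(z)\ge z/2$ whenever $D(z)<\infty$. Then there is a number $C$, polynomially bounded in $s$, $1/\xi$ and $1/q$, such that the following holds for $\lambda\ge C$. If every support strategy is initially present, then $\Phi(z_{t_1})>\gamma'$ with probability at least $\lambda^{-C}$, where $t_1=\lceil 2\xi^{-1}\ln\lambda\rceil$.*

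The second tool relates $D$ to payoff differences, which selection can observe. At a profile $z$, define the *advantages*
$$a(x)=f_1(x,\tau)-f_1(z),\qquad b(y)=f_2(\sigma,y)-f_2(z).$$
Put $W_1=\mathbb E_{\sigma^*}[a^2]$ and $W_2=\mathbb E_{\tau^*}[b^2]$, and let $\omega_1=\sigma(\mathcal X\setminus A)$ and $\omega_2=\tau(\mathcal Y\setminus B)$. Finally, put
$$W=W_1+W_2,\qquad \omega=\omega_1+\omega_2,\qquad \Gamma=W+\omega.$$

**Lemma 3.4.** *If $z^*$ is $(\rho,\Delta,\theta)$-regular, then every profile $z$ satisfies*
$$\|z-z^*\|^2\le\frac{22\,\Gamma}{\theta^2}\qquad\text{and}\qquad\min\{D(z),\rho\}\le\frac{23\,\Gamma}{\rho\theta^2}.$$

### 3.2 Applications

We introduce two 3-sample operators. Each chooses between two candidates and uses the third individual only as a reference. The first has a parameter $\beta\in(0,\frac1{18}]$, which can be fixed once for all games.

**Algorithm 2** (selection operators for CubicCoEA and QuadCoEA).

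1. Sample $x_1,x_2,x_3$ from $P$ and $y_1,y_2,y_3$ from $Q$.
2. Compute $d_j=f_1(x_1,y_j)-f_1(x_2,y_j)$ for $j=1,2,3$, and
$$I=\big(f_2(x_2,y_1)-f_2(x_1,y_1)\big)\big(f_2(x_3,y_1)-f_2(x_3,y_2)\big),$$
$$J=d_1\big(f_1(x_1,y_2)+f_1(x_2,y_2)-2f_1(x_3,y_2)\big).$$
3. Set $S=\frac14d_1d_2d_3+\beta I$ for CubicCoEA, or $S=\frac1{60}(4d_1+J+2I)$ for QuadCoEA.
4. Select $x_1$ with probability $(1+S)/2$, and otherwise select $x_2$.
5. Select the prey in the same way, exchanging the roles of the players.

The term $I$ favours predators that reduce the payoff of currently successful prey. It therefore moves the predators towards the mixture that makes the prey indifferent.

A payoff term is also needed, to remove inferior mutants. The usual linear term acts to first order inside the support, where it can overwhelm the effect of $I$. The product $d_1d_2d_3$ instead estimates the cube of a payoff difference. Near an equilibrium this is negligible inside the support, but it remains bounded away from zero against every strategy outside it.

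**Theorem 3.5.** *Consider CubicCoEA on any game, with mutation of staticity at least $q$.*

**B1** *Let $z^*$ be any $(\rho,\Delta,\theta)$-regular Nash equilibrium, and put*
$$\kappa=\min\Big\{\frac\beta8,\frac{\Delta^3}{64}\Big\},\qquad c=\frac{\kappa\rho\theta^2}{23},\qquad r_0=\min\Big\{\rho,\frac{\kappa\theta^2}{23}\Big\}.$$
*If $e^{-r_0^2/4}\le\gamma\le\gamma'<1$ and $q>(\gamma')^{c}$, then the algorithm is $(\gamma,\gamma')$-stable at $z^*$.*

**B2** *If $z^*$ is not a $2\beta^{1/3}$-Nash equilibrium and $q>1/(1+\beta)$, then for all $\gamma$ sufficiently close to $1$ the algorithm is not $\gamma$-stable at $z^*$.*

No constant here depends on $|\mathcal X|$ or $|\mathcal Y|$. On bitstrings, **B1** allows a mutation rate $\chi/n$ with $\chi$ independent of $n$. It applies even to the mixed equilibria of coordination games, which are saddle points of the replicator dynamics.

The third individual cannot be dispensed with.

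**Theorem 3.6.** *The following hold for every pairwise operator, even one that depends on the game.*

**C1** *Given $\chi>0$ and $\gamma,\rho\in(0,1)$, there is an $n_0$, depending only on these values, such that the following holds for $n\ge n_0$. In any game on $\{0,1\}^n\times\{0,1\}^n$, the CoEA with standard bit mutation at rate $\chi/n$ is not $\gamma$-stable at any non-pure target satisfying **R1**.*

**C2** *Suppose that $|A|=|B|=2$ and there is no mutation. Then $z^*$ has a neighbourhood $U$ with the following property. Every neighbourhood of $z^*$ contains, for all large $\lambda$, an initial profile from which the populations leave $U$ within $O(\lambda)$ generations with probability at least $1/2$.*

Conclusion **C2** shows that the failure does not come from measuring closeness by $\Phi$. Pairwise selection cannot retain even the equilibrium of matching pennies.

Theorem 3.5 is necessarily local, since a game may have several equilibria. In zero-sum games we obtain a global guarantee.

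**Theorem 3.7.** *Let $z^*$ be a $(\rho,\Delta,\theta)$-regular equilibrium of a zero-sum game, and put $c'=\Delta\rho\theta^2/2760$. Let $\gamma'\in(0,1)$, and consider QuadCoEA with mutation of staticity at least $q>\max\{\gamma',e^{-\rho}\}^{c'}$.*

**D1** *The algorithm is $(\gamma,\gamma')$-stable at $z^*$ for every $\gamma\in(0,\gamma']$.*

**D2** *Starting from as little as one copy of each support strategy, it reaches a share above $\gamma'$ in $O(\log\lambda)$ generations with probability at least $\lambda^{-O(1)}$.*

Larger samples extend **D1** beyond zero-sum games and remove the need for weak mutation. A *subgame* is obtained by restricting the two strategy sets. Call $z^*$ *hereditarily unique* if it is the only Nash equilibrium of every subgame that contains the support strategies. A profile is *$\ell$-uniform* if each component is uniform on a multiset of size $\ell$.

**Algorithm 3** (selection operator for ChallengeCoEA, with parameters $m,k,\varepsilon,\eta$).

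1. Sample $m$ predators and $m$ prey.
2. Find an $\ell$-uniform $\varepsilon$-Nash equilibrium $z^\circ=(\sigma^\circ,\tau^\circ)$ of the sampled game, where $\ell=\lceil12\varepsilon^{-2}\ln m\rceil$.
3. Call $x\in\mathcal X$ a *challenger* if $f_1(x,\tau^\circ)>f_1(z^\circ)+\varepsilon$.
4. With probability $1-\eta$, select a predator from $\sigma^\circ$. Otherwise sample $k$ further predators and select the first challenger among them, or the first of them if there is no challenger.
5. Define prey challengers and select the prey in the same way.

**Theorem 3.8.** *Let $z^*$ be a hereditarily unique equilibrium of any game, and let $0<\gamma'<q\le1$. There are parameters, independent of $\lambda$ and $\gamma$, for which ChallengeCoEA is $(\gamma,\gamma')$-stable at $z^*$ for every $\gamma\in(0,\gamma']$ and all mutation of staticity at least $q$.*

*Every $(\rho,\Delta,\theta)$-regular equilibrium of a zero-sum game is hereditarily unique. In that case the parameters depend only on $\rho,\Delta,\theta,\gamma'$ and $q$.*

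The threshold $\gamma'=q$ is optimal, as shown for pure targets in [3, Theorem 3.5]. For any target, standard bit mutation produces a predator in $A$ with probability at most $\sqrt q+s\chi/n$, and likewise a prey in $B$. Jensen's inequality gives $\Phi(z)\le\sigma(A)\tau(B)$. Hence no operator can sustain a share above $(\sqrt q+s\chi/n)^2$.

## 4 Regret analysis

For a zero-sum game, the cumulative regret of the population profiles is
$$\mathrm{Reg}_T=\max_{x\in\mathcal X,\,y\in\mathcal Y}\sum_{t=1}^T\big(f_1(x,\tau_t)-f_1(\sigma_t,y)\big).$$
The regret bound in [3] assumes a bound on the time needed to place a constant share of the populations on a pure equilibrium. Conclusion **D2** makes such an assumption unnecessary. As functions of $\lambda$, recovering the equilibrium takes polynomial time and losing it takes exponential time.

**Theorem 4.1.** *Let $z^*$ be a $(\rho,\Delta,\theta)$-regular equilibrium of a zero-sum game on $\{0,1\}^n\times\{0,1\}^n$, and let $0<\varepsilon\le\rho/2$. Run QuadCoEA with standard bit mutation and $\chi=c'\varepsilon^2/8$. There are $\delta>0$ and $\lambda_0$, with $1/\delta$ and $\lambda_0$ polynomially bounded in $n,1/\varepsilon,1/\rho,1/\Delta,1/\theta$, such that the following holds almost surely for every $\lambda\ge\lambda_0$ and every initialisation.*

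*The long-run proportion of generations in which $z_t$ is not an $\varepsilon$-Nash equilibrium is at most $e^{-\delta\lambda/2}$, and*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T}{T}\le\varepsilon+e^{-\delta\lambda/2}.$$

## 5 Limitations and further directions

Our results concern retention and growth. They do not give fast discovery, and the first visit to the equilibrium in Theorem 4.1 may take time exponential in $n\log n$. The explicit constants are conservative, and we have not evaluated the operators experimentally.

Unlike the bounds of [3], our three-sample thresholds depend on payoff gaps and conditioning. The best possible dependence is open. Our operators also use payoff values and not only comparisons. This is unavoidable, because an increasing transformation of the payoffs preserves all comparisons but generally moves a mixed equilibrium.

Finally, **B2** does not exclude attracting cycles away from equilibrium. We do not know whether an operator with bounded sample size can spend most of its time at approximate equilibria of every general-sum game.

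## A Deferred proofs

### A.1 Preliminary results

We use the Chernoff bound $\mathbb P(Z\le(1-\zeta)\mathbb EZ)\le\exp(-\zeta^2\mathbb EZ/2)$ for binomial $Z$, and the inequality $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$.

We also use the convexity of $\mathrm{KL}$, its monotonicity under merging outcomes, and Pinsker's inequality $\|\sigma-\sigma^*\|_1^2\le2\,\mathrm{KL}(\sigma^*\|\sigma)$ [6]. Pinsker's inequality and the range of the payoffs give
$$\|z-z^*\|\le2\sqrt{D(z)},\qquad |f_i(z)-f_i(z')|\le\tfrac12\|z-z'\|.\tag{2}$$

Step 2 of Algorithm 3 is possible by the following result.

**Theorem A.1** ([17]). *Let $m\ge2$. An $m\times m$ game with payoffs in an interval of length $1$ has an $\ell$-uniform $\varepsilon$-Nash equilibrium for every integer $\ell\ge12\varepsilon^{-2}\ln m$.*

### A.2 Basic calculations

We state these calculations for the predators, since those for the prey are symmetric. Note that $|a|,|b|\le1$ and $\mathbb E_\sigma[a]=\mathbb E_\tau[b]=0$. Put $V_1=\mathbb E_\sigma[a^2]$, $V_2=\mathbb E_\tau[b^2]$ and $V=V_1+V_2$. Define
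$$\mu(x)=\mathbb E_{x'\sim\sigma}\big[(a(x)-a(x'))^3\big],\qquad w(x)=\mathbb E_{y\sim\tau}\big[(f_2(\sigma,y)-f_2(x,y))\,b(y)\big].$$

**Proposition A.2.** *Algorithm 2 selects the predator $x$ with probability $\sigma(x)(1+g(x))$, where $|g|\le\frac12$ and*
$$g=\tfrac14\mu+\beta w\ \text{ for CubicCoEA},\qquad g=\tfrac1{60}\big(4a+a^2-V_1+2w\big)\ \text{ for QuadCoEA}.$$
*Consequently, if $\mathrm{KL}(\sigma^*\|\sigma)$ is finite, selection decreases it by at least $\mathbb E_{\sigma^*}[g-g^2]$. Moreover,*
$$|w(x)|\le\mathbb E_\tau|b|,\qquad \mathbb E_{\sigma^*}[w]=\mathbb E_\tau[b\,(b+\Delta_2)].\tag{3}$$

*Proof.* Both scores satisfy $|S|\le\frac12$ and change sign when $x_1$ and $x_2$ are exchanged. Hence $x$ is selected in each of the two positions with probability $\sigma(x)(1+g(x))/2$, where $g(x)=\mathbb E[S\mid x_1=x]$.

Given $x_1$ and $x_2$, the $d_j$ are independent with mean $a(x_1)-a(x_2)$. The second factor of $J$ is independent of $d_1$ and has mean $a(x_1)+a(x_2)$. Given $x_1=x$ and $y_1=y$, the two factors of $I$ are independent, with means $f_2(\sigma,y)-f_2(x,y)$ and $b(y)$. These facts give the formulae for $g$. The decrease in divergence is $\mathbb E_{\sigma^*}[\ln(1+g)]\ge\mathbb E_{\sigma^*}[g-g^2]$.

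The first part of (3) holds because payoff differences are at most $1$ in absolute value. For the second, $f_2(\sigma,y)-f_2(\sigma^*,y)$ differs from $b(y)+\Delta_2(y)$ by a constant, and $\mathbb E_\tau[b]=0$. ∎

If $z^*$ is a regular equilibrium of a zero-sum game, we also have
$$R:=\mathbb E_{\sigma^*}[a]+\mathbb E_{\tau^*}[b]=f_1(\sigma^*,\tau)-f_1(\sigma,\tau^*)=\mathbb E_\sigma[\Delta_1]+\mathbb E_\tau[\Delta_2]\ge\Delta\omega.\tag{4}$$

### A.3 Proof of Lemma 3.3

Let $\rho$ be a positive lower bound on the nonzero probabilities in $z^*$. For $x\in A$, merging all other outcomes gives $\mathrm{KL}(\sigma^*\|\sigma)\ge\sigma^*(x)\ln(1/\sigma(x))-\ln2$. Thus $\varphi=(\gamma/2)^{1/\rho}$ is always admissible. If $L\le\rho^2/2$, Pinsker's inequality allows $\varphi=\rho/2$.

Let $q_1$ and $q_2$ be the least probabilities that a predator and a prey, respectively, are unchanged by mutation. Then $q_1q_2\ge q$. Mutation multiplies each predator probability by at least $q_1$ and each prey probability by at least $q_2$, so
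$$D(\bar z_t)\le D(\Psi(z_t))+\ln(1/q).$$

Call generation $t+1$ *good* if the frequency of every support strategy is at least $e^{-\xi/2}$ times its probability under $\bar z_t$. If (1) holds at $z_t$ and generation $t+1$ is good, then
$$D(z_{t+1})\le D(\bar z_t)+\xi\le\max\{D(z_t),L'\}-\xi.$$
By induction, $t\ge1$ consecutive such generations give
$$D(z_t)\le\max\{D(z_0)-t\xi,\ L'-\xi\}.\tag{5}$$

**A1.** If $D(z_t)\le L$, then (1) gives $D(\bar z_t)\le L$. Each support strategy therefore has a binomial count with mean at least $\varphi\lambda$. Since $1-e^{-\xi/2}\ge\xi/4$, the next generation fails to be good with probability at most
$$s\exp(-\xi^2\varphi\lambda/32)=se^{-3\delta\lambda}.$$
Good generations preserve $D\le L$. By a union bound, all generations up to $e^{\delta\lambda}$ are good except with probability $se^{-2\delta\lambda}\le e^{-\delta\lambda}$. On that event, (5) gives $D(z_t)<L$ for $t\ge1$ and $D(z_t)<L'$ for $t\ge t_0$.

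**A2.** Put $\zeta=\xi/8$ and $K=\lceil4\zeta^{-2}\ln(2s)\rceil$, and assume $\lambda\ge sK/\zeta$. For each support strategy, reserve $K$ blocks of $\lfloor\zeta\lambda/(sK)\rfloor$ offspring indices, with all blocks disjoint. At least $(1-\zeta)\lambda$ indices remain unreserved.

Suppose that all support strategies are present. Each then has some probability $p\ge q/(2\lambda)$ under $\bar z_t$.

- If $\lambda p\ge K$, the unreserved indices supply at least $(1-\zeta)^2\lambda p\ge e^{-\xi/2}\lambda p$ copies, except with probability $\exp(-\zeta^2K/4)\le1/(2s)$.
- If $\lambda p<K$, it suffices that each of its $K$ blocks supplies a copy. A block does so with probability at least $1-\exp(-\zeta q/(4sK))\ge\zeta q/(8sK)$.

Disjoint sets of indices are independent, so the next generation is good with probability at least
$$p_0=\tfrac12\big(\zeta q/(8sK)\big)^{sK}.$$
A good generation keeps every support strategy present. Since $D(z_0)\le2\ln\lambda$, (5) gives $D(z_{t_1})<L'$ with probability at least $p_0^{t_1}$. The claim follows with $C=\max\{sK/\zeta,\ 3\xi^{-1}\ln(1/p_0)\}$. ∎

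### A.4 Proof of Lemma 3.4

Write $r=\|z-z^*\|$. Obtain $\tau'$ from $\tau$ by moving all mass outside $B$ into $B$, so that $\|\tau-\tau'\|_1=2\omega_2$. A standard deviation is at most the root mean square distance from any constant. Using the constant $f_1(z)$, together with **R3** and (2), gives
$$\theta\|\tau'-\tau^*\|_1\le\sqrt{W_1}+\omega_2.$$
Hence $\theta\|\tau-\tau^*\|_1\le\sqrt{W_1}+3\omega_2$. Adding the corresponding bound for $\sigma$ and applying Cauchy–Schwarz,
$$\theta^2r^2\le(\sqrt{2W}+3\omega)^2\le11(W+\omega^2)\le22\,\Gamma.$$

Suppose that $r\le\rho$. Then $\nu(x)=\sigma(x)/\sigma^*(x)-1$ satisfies $|\nu|\le\frac12$ on $A$, and so
$$\mathrm{KL}(\sigma^*\|\sigma)\le\mathbb E_{\sigma^*}[-\nu+\nu^2]\le\omega_1+\|\sigma-\sigma^*\|_1^2/\rho.$$
Thus $D(z)\le\omega+r^2/\rho$. If instead $r>\rho$, then $\rho<r^2/\rho$. In either case,
$$\min\{D(z),\rho\}\le\omega+r^2/\rho\le23\,\Gamma/(\rho\theta^2).\qquad∎$$

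### A.5 Proof of Theorem 3.5

**B1.** Suppose that $D(z)\le L\le r_0^2/4$, and write $r=\|z-z^*\|$. By (2),
$$r\le r_0\le\min\{\rho,\Delta/2\}.$$

We first bound the cubic term. For $x\in A$ and any $x'$, the difference $a(x)-a(x')$ is within $r$ of $\Delta_1(x')$. It is therefore at least $\Delta/2$ when $x'\notin A$, and at most $r$ in absolute value when $x'\in A$. Hence
$$\mu(x)\ge\tfrac18\Delta^3\omega_1-r^3,\qquad|\mu(x)|\le\omega_1+r^3\qquad(x\in A).\tag{6}$$

Next we bound $w$. For $y\in B$, we have $\Delta_2(y)=0$ and $\frac12\tau^*(y)\le\tau(y)\le\frac32\tau^*(y)$. For $y\notin B$, (2) gives
$$|b(y)+\Delta_2(y)|\le|f_2(\sigma,y)-f_2(\sigma^*,y)|+|f_2(z^*)-f_2(z)|\le r.$$
It follows from (3) that
$$\mathbb E_{\sigma^*}[w]\ge\tfrac12W_2-r\omega_2,\qquad|w(x)|\le\tfrac32\sqrt{W_2}+\omega_2.\tag{7}$$

On $A$, these bounds give $|g|\le\frac32\beta\sqrt{W_2}+\frac14(\omega+r^3)$. Since $\beta\le\frac1{18}$,
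$$g^2\le\tfrac92\beta^2W_2+\tfrac18(\omega+r^3)^2\le\tfrac14\beta W_2+\tfrac14(\omega^2+r^6).\tag{8}$$

Insert (6)–(8) into Proposition A.2 and add the corresponding inequality for the prey. Using $\omega\le r/2$ and $r\le1$, we obtain
$$\begin{aligned}
D(z)-D(\Psi(z))&\ge\frac{\Delta^3}{32}\omega+\frac\beta4W-\frac{r^3}2-\beta r\omega-\frac{\omega^2+r^6}2\\
&\ge2\kappa\Gamma-r(r^2+\omega).
\end{aligned}$$
By Lemma 3.4, $r(r^2+\omega)\le23r\Gamma/\theta^2\le\kappa\Gamma$. Since $D(z)\le\rho$, the same lemma now gives
$$D(z)-D(\Psi(z))\ge\kappa\Gamma\ge cD(z).$$
Therefore $D(\Psi(z))\le(1-c)\max\{D(z),L'\}\le\max\{D(z),L'\}-cL'$. This is (1) with $2\xi=cL'-\ln(1/q)>0$, and **A1** applies.

**B2.** Without loss of generality, some predator best response $x$ has $a(x)>2\beta^{1/3}$ at $z^*$. The differences $a(x)-a(x')$ are nonnegative and have mean $a(x)$. Jensen's inequality gives $\mu(x)>8\beta$, and so $g(x)>\beta$ at $z^*$.

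By continuity and (2), $g(x)\ge\beta$ throughout $\{\Phi\ge\gamma\}$ when $\gamma$ is close enough to $1$. Choose initial populations that converge, as $\lambda\to\infty$, to a profile with $\Phi>\gamma$ and $\sigma(x)>0$. While $\Phi(z_t)\ge\gamma$, the next frequency of $x$ has conditional mean at least $q(1+\beta)\sigma_t(x)$. By the Chernoff bound, this frequency grows by a fixed factor greater than $1$ with probability $1-o(1)$. Such growth can last only a bounded number of generations. Hence $\Phi$ falls below $\gamma$ in bounded time with probability $1-o(1)$. ∎

### A.6 Proof of Theorem 3.6

Let $p_\tau(x,x')$ be the probability of returning the first predator when the first two predators are $x$ and $x'$. Put $\Omega_\tau(x,x')=p_\tau(x,x')-p_\tau(x',x)$. This is antisymmetric, bounded by $1$ in absolute value, and polynomial in $\tau$. The predator $x$ is selected with probability $\sigma(x)(1+g(x))$, where now
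$$g(x)=\sum_{x'}\Omega_\tau(x,x')\sigma(x').$$

**C1.** Assume without loss of generality that $|A|\ge2$, and fix $\tau=\tau^*$. Move $\sigma$ along a line through $\sigma^*$ by transferring mass between two members of $A$. The divergence $\mathrm{KL}(\sigma^*\|\sigma)$ takes the value $L$ on each side of $\sigma^*$.

The quantity $\mathbb E_{\sigma^*}[g]$ is linear in $\sigma$, and it vanishes at $\sigma^*$ by antisymmetry. It is therefore nonpositive at one of these two points. As $\ln(1+g)\le g$, the resulting profile satisfies $\Phi(z)=\gamma$ and $\Phi(\Psi(z))\le\gamma$.

A strategy selected with probability $p$ is produced after mutation with probability at most $e^{-\chi}p+\chi/n$. The product defining $\Phi$ has at most $2/\rho$ factors. It is uniformly continuous when its arguments range over $[0,2]$ and the target probabilities range over $[\rho,1]$. Hence
$$\Phi(\bar z)\le e^{-2\chi}\gamma+o(1)$$
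as $n\to\infty$, uniformly over games, targets and operators. In particular, $\Phi(\bar z)<\gamma$ for $n\ge n_0$.

Moving $z$ slightly towards $z^*$ gives $\Phi(z)>\gamma>\Phi(\bar z)$. For initial populations converging to this profile, the law of large numbers shows that $\Phi(z_1)<\gamma$ with probability tending to $1$.

**C2.** Start with populations contained in $A$ and $B$. Let $u$ and $v$ be the frequencies of the first members of these sets, with target values $u^*$ and $v^*$. Then $\Psi$ has the form
$$u'=u+u(1-u)h_1(v),\qquad v'=v+v(1-v)h_2(u),$$
where $h_1,h_2$ are polynomials bounded by $1$ in absolute value on $[0,1]$. It suffices to prove escape from a small closed square $U\subset(0,1)^2$ centred at $(u^*,v^*)$.

Suppose first that $h_1$ does not change sign at $v^*$. After relabelling the predators, we may assume that $h_1\ge0$ on $U$. Then $u\le u'\le1-(1-u)^2$ on $U$, so for some constant $\alpha>0$,
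$$\mathbb E[u_{t+1}^2\mid z_t]=(u_t')^2+u_t'(1-u_t')/\lambda\ge u_t^2+\alpha/\lambda.$$
Optional stopping bounds the expected exit time by $\lambda/\alpha$, and Markov's inequality gives the claim. The same argument applies if $h_2$ does not change sign at $u^*$.

Otherwise both polynomials have zeros of odd order at the target values. Relabel so that $h_1(v)$ has the sign of $v-v^*$ on $U$. We show that some orbits of $\Psi$ starting arbitrarily near the centre leave $U$.

If $h_2(u)$ has the sign of $u-u^*$, start with $u>u^*$ and $v>v^*$. Both coordinates then increase, by amounts bounded away from zero, until the orbit leaves $U$.

If $h_2(u)$ has the opposite sign, define
$$H(u,v)=\int_{v^*}^v\frac{h_1(t)}{t(1-t)}\,dt-\int_{u^*}^u\frac{h_2(t)}{t(1-t)}\,dt.$$
The integrands are analytic with zeros of odd order, so they are strictly monotone nearby. Thus, for small $U$, the function $H$ is strictly convex with its minimum at the centre. Moreover,
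$$\nabla H(u,v)\cdot(u'-u,\ v'-v)=-h_2(u)h_1(v)+h_1(v)h_2(u)=0.$$
Hence $H$ strictly increases along every step within $U$ that does not start at the centre. By compactness, the increase is bounded away from zero among such steps starting in $\{H\ge\alpha\}$, for each $\alpha>0$. As $H$ is bounded on $U$, every orbit starting off the centre leaves $U$.

In both cases the orbit leaves after finitely many steps. By the law of large numbers, populations whose initial profiles converge to its starting point also leave by that time, with probability tending to $1$. ∎

### A.7 Proof of Theorem 3.7

Let $D(z)<\infty$, and let $g_1,g_2$ be the growth rates of the two populations in Proposition A.2. By (3), $\mathbb E_{\sigma^*}[w]\ge V_2-\mathbb E_\tau[\Delta_2]$. Adding the analogous bound for the prey and using (4),
$$\mathbb E_{\sigma^*}[g_1]+\mathbb E_{\tau^*}[g_2]\ge\frac{4R+W-V+2(V-R)}{60}=\frac{2R+W+V}{60}.$$

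We have $|a^2-V_1|\le|a|+\sqrt{V_1}$ and $|w|\le\sqrt{V_2}$. By Cauchy–Schwarz,
$$(60g_1)^2\le\big(5|a|+\sqrt{V_1}+2\sqrt{V_2}\big)^2\le30(a^2+V).$$
Thus $\mathbb E_{\sigma^*}[g_1^2]+\mathbb E_{\tau^*}[g_2^2]\le(W+2V)/120$. Proposition A.2, (4) and Lemma 3.4 now give
$$D(z)-D(\Psi(z))\ge\frac{4R+W}{120}\ge\frac{\Delta\Gamma}{120}\ge c'\min\{D(z),\rho\}.$$

The function $t\mapsto t-c'\min\{t,\rho\}$ is increasing, so
$$D(\Psi(z))\le\max\{D(z),L'\}-c'\min\{L',\rho\}.\tag{9}$$
Hence (1) holds whenever $D(z)<\infty$, with $2\xi=c'\min\{L',\rho\}-\ln(1/q)>0$. Proposition A.2 also gives $\Psi(z)\ge z/2$. Conclusions **D1** and **D2** follow from **A1** and **A2**. ∎

### A.8 Proof of Theorem 3.8

Let $\rho$ be a positive lower bound on the nonzero probabilities in $z^*$, so that $s\le2/\rho$. We choose the parameters in turn.

Since $\ln(1/q)<L'$, we can choose $\xi,\eta\in(0,\frac12]$ with
$$\ln(1/q)+2\xi+\eta+4\ln\frac1{1-\eta}\le L'.\tag{10}$$
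Next choose $k$ so large that
$$\rho\ln(k\eta\rho/2)\ge2\ln(4/\eta)+\ln(1/q)+2\xi.\tag{11}$$

Choose $\varepsilon>0$ so that every $\varepsilon$-Nash equilibrium $z^\circ$ of a subgame containing the support strategies satisfies $D(z^\circ)\le\eta$. This is possible because there are finitely many such subgames. In each, compactness and hereditary uniqueness force the $\varepsilon$-Nash equilibria to converge to $z^*$ as $\varepsilon\to0$.

To choose $m$, fix any population profile $z$. Let $F_1$ be the event that the challengers have mass at most $1/(2k)$ under both $\sigma$ and $\tau$. An $\ell$-uniform profile of the sample is specified by one of at most $m^{2\ell}$ choices of indices. Fix such a choice and condition on the strategies at those indices. If the resulting challengers have mass above $1/(2k)$ in one population, the other samples from that population avoid them with probability at most $e^{-(m-\ell)/(2k)}$. Since no member of the sampled game challenges $z^\circ$,
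$$\mathbb P(F_1^c)\le2m^{2\ell}e^{-(m-\ell)/(2k)}.$$
This tends to zero as $m\to\infty$, because $\ell=O(\log m)$. Choose $m$ so that it is at most $\eta/2$.

Given a sample for which $F_1$ holds, any $k-1$ further predators are all non-challengers with probability at least $\frac12$. The second branch of step 4 therefore selects each $x$ with probability at least $\sigma(x)/2$. If $x$ is a challenger, it may appear in any of the $k$ positions, and the probability is at least $k\sigma(x)/2$. The same holds for the prey. In particular,
$$\Psi(z)\ge\tfrac14\eta\,z.$$

Let $F_2$ be the event that no support strategy is a challenger. On $F_2$, the choice of $\varepsilon$ gives $D(z^\circ)\le\eta$. There are two cases.

If $\mathbb P(F_2)\ge1-\eta$, then $\Psi(z)\ge(1-\eta)^2\,\mathbb E[z^\circ\mid F_2]$. By convexity,
$$D(\Psi(z))\le\eta+4\ln\frac1{1-\eta},$$
and (1) follows from (10).

Otherwise $\mathbb P(F_1\cap F_2^c)\ge\eta/2$. So for some fixed support strategy, the probability that it is a challenger and $F_1$ holds is at least $\eta/(2s)$. Selection multiplies its frequency by at least
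$$\eta\cdot\frac k2\cdot\frac\eta{2s}\ge\frac\eta4\cdot\frac{k\eta\rho}2.$$
It follows that
$$D(\Psi(z))\le D(z)+2\ln(4/\eta)-\rho\ln(k\eta\rho/2),$$
and (1) follows from (11).

Thus (1) holds whenever $D(z)<\infty$, and **A1** proves the first assertion.

Now let the game be zero-sum and let $z^*$ be regular. Suppose that $z^\circ$ is an $\varepsilon$-Nash equilibrium of a subgame containing the support strategies. At $z^\circ$ we have $a\le\varepsilon$ on $A$ and $b\le\varepsilon$ on $B$. By (4), $\Delta\omega\le R\le2\varepsilon$. Since $|t|\le2\varepsilon-t$ whenever $t\le\varepsilon$,
$$W\le\mathbb E_{\sigma^*}|a|+\mathbb E_{\tau^*}|b|\le4\varepsilon-R\le4\varepsilon.$$
Thus $\Gamma\le6\varepsilon/\Delta$, and Lemma 3.4 gives
$$\min\{D(z^\circ),\rho\}\le\frac{138\,\varepsilon}{\Delta\rho\theta^2}.$$
Taking $\varepsilon=0$ proves hereditary uniqueness. The same bound shows that $\varepsilon=\Delta\rho\theta^2\min\{\eta,\rho\}/276$ is a valid choice above. ∎

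### A.9 Proof of Theorem 4.1

Take $L=L'=\varepsilon^2$. The staticity satisfies $\ln(1/q)\le4\chi=c'\varepsilon^2/2$, so (9) gives (1) with $\xi=c'\varepsilon^2/4$. Since $L\le\rho^2/2$, we may use $\varphi=\rho/2$ in **A1**, which gives $\delta=\xi^2\rho/192$. Let $C$ and $t_1$ be as in **A2**.

Mutation turns any parent into any specified string with probability at least $(\chi/n)^n$. Assigning a different offspring index to each support strategy shows that, from any state, all of them appear in the next generation with probability at least $(\chi/n)^{sn}$. By **A2**, the expected time to reach $D<\varepsilon^2$ from any state is at most
$$M=(t_1+1)\lambda^C(n/\chi)^{sn}.$$

Put $T_0=\lfloor e^{\delta\lambda}\rfloor$. Markov's inequality, the strong Markov property and **A1** give, for every initial distribution,
$$\mathbb P\big(D(z_{T_0})\ge\varepsilon^2\big)\le M/T_0+e^{-\delta\lambda}\le e^{-\delta\lambda/2}.$$
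The last inequality holds once $\lambda$ exceeds a polynomial in the stated parameters.

The populations form a finite Markov chain in which all transition probabilities are positive. Starting it from its stationary distribution shows that $\{D\ge\varepsilon^2\}$ has stationary probability at most $e^{-\delta\lambda/2}$. By the ergodic theorem, this almost surely bounds the long-run proportion of such generations, from any initialisation.

In every other generation, (2) gives
$$\max_xf_1(x,\tau_t)-\min_yf_1(\sigma_t,y)\le\tfrac12\|z_t-z^*\|\le\varepsilon,$$
so $z_t$ is an $\varepsilon$-Nash equilibrium. The left-hand side is always at most $1$, and its sum over $t\le T$ is at least $\mathrm{Reg}_T$. Both claims follow. ∎
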